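Claude

*Autonomous unpublished manuscript*

UDC 519.8

# MINIMIZING DELIVERY AND STORAGE COSTS UNDER SUPPLY BOUNDS BY A KNAPSACK RECURSION

Burlakova and Servakh proved that delivery and storage costs under two-sided supply bounds can be minimized in pseudo-polynomial time. We give a short proof, consisting of one exchange argument and a 0–1 knapsack recursion. For nonnegative integer data and at most one delivery per supplier, it finds an optimum in $O(Pn^3c)$ operations, where $P$ is the demand, $n$ the number of suppliers and $c\ge1$ the unit storage cost. This improves the original bound. The proof also covers repeated deliveries when the minimum lot sizes are positive.

## § 1. The problem

A demand $P$ has to be covered by $n$ suppliers. Supplier $i$ accepts no order smaller than $m_i$ and has total capacity $M_i$. Lots arrive one after another and are used up at rate $\lambda$. Delivering and storing a lot of size $x$ from supplier $i$ costs
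$$f_i(x)=\alpha_i+\beta_ix+\frac{cx^2}{2\lambda}\quad(x>0),\qquad f_i(0)=0.$$
The numbers of lots $r_i$ and their real sizes $x_{ij}$ are to be found from
$$\sum_{i=1}^n\sum_{j=1}^{r_i}f_i(x_{ij})\to\min,\qquad \sum_{i,j}x_{ij}\ge P,\qquad \sum_jx_{ij}\le M_i,\qquad x_{ij}\in\{0\}\cup[m_i,M_i].\tag{1}$$
The principal case allows at most one lot per supplier:
$$\sum_{i=1}^nf_i(x_i)\to\min,\qquad\sum_{i=1}^nx_i\ge P,\qquad x_i\in\{0\}\cup[m_i,M_i].\tag{2}$$
Throughout, the data are nonnegative integers with $P,\lambda,c\ge1$ and $m_i\le M_i$. We assume $\sum_iM_i\ge P$, which is the condition for feasibility.

The problem is NP-hard already without the storage term [2]. For that case, the structure of optimal solutions and approximation schemes were studied in [2–4]. The storage term makes optima fractional. In an example from [1], two identical suppliers with $m_i=2$, $M_i=3$ and $P=5$ must deliver $5/2$ each.

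Burlakova and Servakh [1] showed that the components of an optimum of (2) have a common denominator $Hc$ with $H\le n$. They solve a relaxation through a linear system and compare its solution with a local minimum of (2). They then run dynamic programming on $n$ fractional grids, trying every grid value of every lot. This gives their main theorem: problem (2) is solvable in $O\big(Pn^3c^2\sum_i(M_i-m_i)\big)$ operations.

The proof below needs no relaxation, linear system or fractional grid, and it does not search over lot sizes. Each supplier is simply taken or left, and the fractional part of the solution comes from one final division.

Several ingredients are known. The common marginal price and its breakpoints are classical in the continuous quadratic knapsack problem [5, 6]. Schoot Uiterkamp [7] uses them, with a count of the free variables, for structured unions of intervals. Mohseni et al. [8] observe that fixing the marginal price turns single-period unit commitment, a model containing (2), into a knapsack problem, and they search over this continuous parameter. The knapsack recursion with an item counter is standard [9]. The step added here is identity (5), by which one integer knapsack table handles exactly all prices between two neighbouring breakpoints. No result of these works is assumed in the proofs.

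## § 2. The form of an optimal solution

We begin with problem (2). Multiply volumes by $c$ and costs by $2\lambda c$, and put
$$y_i=cx_i,\qquad l_i=cm_i,\qquad u_i=cM_i,\qquad Q=cP,\qquad b_i=\lambda\beta_i.$$
A lot $y$ now costs $g_i(y)=2\lambda c\alpha_i+2b_iy+y^2$. This function is strictly increasing for $y\ge0$, and
$$g_i(y+s)=g_i(y)+2(y+b_i)s+s^2.\tag{3}$$
We call $y+b_i$ the *price* of the lot.

A *plan* is a set $S$ of suppliers together with lots $y_i\in[l_i,u_i]$, $i\in S$, of total volume at least $Q$. Its cost is $\sum_{i\in S}g_i(y_i)$. Dropping a zero lot never raises the cost, so (2) amounts to finding a cheapest plan. One exists by compactness, since there are finitely many sets $S$.

Let $v_i(t)$ be the point of $[l_i,u_i]$ nearest to $t-b_i$. The functions $v_i$ change slope only at the integers $l_i+b_i$ and $u_i+b_i$, which we call *breakpoints*. For a breakpoint $a$, let $a'$ be the next larger one, or $a'=a$ if there is none. Put
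$$w_i=v_i(a),\qquad e_i=\begin{cases}1,&\text{if } l_i\le a-b_i<u_i,\\0,&\text{otherwise.}\end{cases}$$
The $w_i$ are nonnegative integers, and
$$v_i(a+s)=w_i+e_is\qquad\text{for }0\le s\le a'-a.\tag{4}$$
If $e_i=1$, we call supplier $i$ *free*; its lot $w_i$ then has price $a$. If $e_i=0$, then $w_i\in\{l_i,u_i\}$.

A *type* is a triple $(a,H,d)$, where $a$ is a breakpoint and $H,d$ are integers with
$$0\le H\le n,\qquad 0\le d\le\min\{Q,\,H(a'-a)\}.$$
A plan *has this type* if $\sum_{i\in S}e_i=H$ and $y_i=w_i+e_id/H$ for all $i\in S$. In words, its $H$ free suppliers share an extra volume $d$ equally. When $H=0$ we have $d=0$, and we read $d/H$ and $d^2/H$ as $0$.

**Lemma 1.** *Every optimal plan has a type.*

PROOF. If $y_i=l_i$ for all $i\in S$, take the smallest breakpoint as $a$, with $H=\sum_{i\in S}e_i$ and $d=0$.

Otherwise, among the lots with $y_k>l_k$ choose one of highest price $t=y_k+b_k$. The total volume is exactly $Q$, or else we could reduce $y_k$. A lot priced above $t$ has $y_i=l_i$, by the choice of $k$. A lot priced below $t$ has $y_i=u_i$, or else moving a small volume $\varepsilon$ from $k$ to $i$ would, by (3), change the cost by
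$$2\varepsilon(y_i+b_i-t)+2\varepsilon^2<0.$$
A lot priced at $t$ has $y_i=t-b_i$. In all three cases $y_i=v_i(t)$.

Since $l_k+b_k<t\le u_k+b_k$, we can write $t=a+s$ with $a$ a breakpoint and $0\le s\le a'-a$. By (4), $y_i=w_i+e_is$. Put $H=\sum_{i\in S}e_i$ and $d=Hs$. Summing over $S$ gives $d=Q-\sum_{i\in S}w_i$, an integer not exceeding $Q$. So the plan has type $(a,H,d)$. ∎

The discreteness theorem of [1] follows at once, although the algorithm will not need it.

**Theorem 1.** *Under the assumptions of § 1, the components of any optimal solution of (2) have a common denominator not exceeding $nc$.*

PROOF. Let $S$ be the support of the solution and apply Lemma 1. If $H=0$, every $x_i$ is $0$, $m_i$ or $M_i$. Otherwise $x_i=(Hw_i+e_id)/(Hc)$ for $i\in S$. ∎

## § 3. The algorithm

It remains to find a cheapest plan of each type. Fix a type $(a,H,d)$ and any set $S$ with $\sum_{i\in S}e_i=H$. By (4), the lots $y_i=w_i+e_id/H$ lie within their bounds. They therefore form a plan exactly when $\sum_{i\in S}w_i\ge Q-d$. Each of the $H$ free lots starts at price $a$ and grows by $d/H$, so (3) gives
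$$\sum_{i\in S}g_i(y_i)=\sum_{i\in S}g_i(w_i)+2ad+\frac{d^2}{H}.\tag{5}$$
The last two terms do not depend on $S$. Choosing $S$ is thus a 0–1 knapsack problem with a prescribed number of free items. Its weights $w_i$ and costs $g_i(w_i)$ depend on $a$ alone.

For integers $0\le p\le Q$ and $0\le k,H\le n$, let
$$\varphi_a(k,p,H)=\min\Big\{\sum_{i\in S}g_i(w_i):\ S\subseteq\{1,\dots,k\},\ \sum_{i\in S}w_i\ge p,\ \sum_{i\in S}e_i=H\Big\},$$
where $\min\emptyset=\infty$. We have $\varphi_a(0,0,0)=0$, and the other values with $k=0$ are infinite. Values with $H<0$ are also taken to be infinite. Supplier $k$ is either left or taken, so with $z^+=\max\{z,0\}$,
$$\varphi_a(k,p,H)=\min\Big\{\varphi_a(k-1,p,H),\ \ g_k(w_k)+\varphi_a\big(k-1,(p-w_k)^+,H-e_k\big)\Big\}.\tag{6}$$
By (5) and Lemma 1, the least cost of a plan equals
$$\min_{\text{types }(a,H,d)}\Big\{\varphi_a(n,Q-d,H)+2ad+\frac{d^2}{H}\Big\}.\tag{7}$$

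The algorithm has three steps.

1. For each breakpoint $a$, fill in the table (6).
2. Find a type attaining (7), and recover $S$ by tracing (6) backwards.
3. Output $x_i=(w_i+e_id/H)/c$ for $i\in S$, and $x_i=0$ for the other suppliers.

There are at most $2n$ tables, each with $(n+1)^2(Q+1)$ entries, and at most $2n(n+1)(Q+1)$ types. Each entry and each type takes $O(1)$ arithmetic operations on numbers of polynomial length. Since $Q=cP$, we obtain the main result.

**Theorem 2.** *Under the assumptions of § 1, problem (2) can be solved exactly in $O(Pn^3c)$ arithmetic operations. In particular, it is pseudo-polynomially solvable.*

This implies Theorem 2 of [1] and removes the factor $c\sum_i(M_i-m_i)$ from its bound. (If this sum vanishes, it has to be read as $1$ in that bound.)

## § 4. Repeated deliveries

We turn to problem (1), with all $m_i\ge1$. The arXiv version of [1] outlines a treatment by copying suppliers. The copies must share the capacity $M_i$, which (2) does not express, so we apply the argument above directly.

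More than $\lceil P/m_i\rceil$ nonzero lots from supplier $i$ are never needed, since one of them could be dropped. By convexity, replacing the nonzero lots of a supplier by their mean does not raise the cost. A plan can therefore be described by choosing, for each supplier $i$, at most one *mode* $(i,r)$, where
$$1\le r\le R_i=\min\{\lceil P/m_i\rceil,\lfloor M_i/m_i\rfloor\}.$$
In the units of § 2, this mode consists of $r$ lots of a common size $y\in[l_i,u_i/r]$. Put $N=\sum_i\lceil P/m_i\rceil$, so that $n\le\sum_iR_i\le N\le nP$. An optimal plan again exists by compactness.

Let $v_{ir}(t)$ be the point of $[l_i,u_i/r]$ nearest to $t-b_i$. The breakpoints are now the at most $2N$ numbers $l_i+b_i$ and $u_i/r+b_i$. They may be fractional, so we start the free lots at price $\lfloor a\rfloor$:
$$(w_{ir},e_{ir})=\begin{cases}(\lfloor a\rfloor-b_i,\ 1),&\text{if }l_i\le a-b_i<u_i/r,\\(v_{ir}(a),\ 0),&\text{otherwise.}\end{cases}$$
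In the first case $w_{ir}\ge l_i$, because $l_i+b_i$ is an integer. In the second case $w_{ir}\in\{l_i,u_i/r\}$. Hence every weight $rw_{ir}$ is a nonnegative integer, and in place of (4) we have
$$\begin{aligned}&w_{ir}+e_{ir}s\in[l_i,u_i/r]&&\text{for }0\le s\le a'-\lfloor a\rfloor,\\&v_{ir}(t)=w_{ir}+e_{ir}(t-\lfloor a\rfloor)&&\text{for }a\le t\le a'.\end{aligned}\tag{8}$$
Types now satisfy $0\le H\le N$ and $0\le d\le\min\{Q,H(a'-\lfloor a\rfloor)\}$. A plan has type $(a,H,d)$ if $\sum re_{ir}=H$ over its modes and its lot sizes are $w_{ir}+e_{ir}d/H$.

Every optimal plan still has a type. If all its lots are at their lower bounds, take $d=0$ and the smallest breakpoint, which is an integer. Otherwise choose $t$ as in Lemma 1; the total volume is again $Q$. Moving a volume $\varepsilon$ from $r'$ equal lots of price $t$ to $r$ equal lots of price $\tau<t$ changes the cost by
$$2\varepsilon(\tau-t)+\varepsilon^2(1/r+1/r'),$$
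which is negative for small $\varepsilon$. As before, it follows that all lot sizes equal $v_{ir}(t)$. Choose a breakpoint $a$ with $a\le t\le a'$, and put $H=\sum re_{ir}$ and $d=H(t-\lfloor a\rfloor)$. By (8), $d=Q-\sum rw_{ir}$ is an integer not exceeding $Q$, and the plan has type $(a,H,d)$.

Conversely, fix a type and a choice of modes with $\sum re_{ir}=H$. By (8), the lot sizes $w_{ir}+e_{ir}d/H$ respect all bounds. Their total volume is $\sum rw_{ir}+d$, and by (3) their cost is $\sum rg_i(w_{ir})+2\lfloor a\rfloor d+d^2/H$. So the optimum is given by (7) with $2\lfloor a\rfloor d$ in place of $2ad$, once the second entry of the minimum in (6) is replaced by
$$\min_{1\le r\le R_k}\Big\{rg_k(w_{kr})+\varphi_a\big(k-1,(p-rw_{kr})^+,H-re_{kr}\big)\Big\}.$$
Each of the at most $2N$ tables takes $O\big(QN\sum_kR_k\big)=O(QN^2)$ operations. This establishes the last result.

**Theorem 3.** *Under the assumptions of § 1 and with all $m_i\ge1$, problem (1) can be solved exactly in $O(PN^3c)$ arithmetic operations, where $N=\sum_i\lceil P/m_i\rceil\le nP$.*

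The bound stated in [1] is $O\big(PN_0^3c^2\sum_i(M_i-m_i)\big)$, with $N_0=\sum_i\lfloor P/m_i\rfloor$. To compare the two, note that a supplier with $m_i>P$ can occur in an optimum only alone, with a single lot $m_i$. These candidates can be checked separately in $O(n)$ operations. For the remaining suppliers $N\le2N_0$, so Theorem 3 gives $O(n+PN_0^3c)$.
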